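# The majorized PAM method with subspace correction returns a binomial rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the rank returned by the majorized proximal alternating minimization (PAM) method with subspace correction of Tao, Qian and Pan, for column $\ell_{2,p}$ regularizers with $0\le p<1$. The method starts from $r$ random columns and is meant to delete the superfluous ones. We consider noisy and one-bit completion of an $n\times n$ matrix whose singular values are arbitrary fixed multiples of the spectral detection threshold. We prove that, with probability tending to one, all deletions take place in the first half-step, simultaneously for all values of the regularization parameter. Consequently, the final rank is asymptotically binomial, it falls from $r$ to $0$ in a parameter window of relative width $n^{-1/2}$, and its limit law does not involve the true rank. A spectral start recovers the true rank on a whole interval of parameters where the random start returns zero. The proof controls infinitely many iterations by using the Moreau envelope of the rank function, evaluated at the residual, as a Lyapunov function.

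**Keywords:** Low-rank factorization, subspace correction, rank selection, random initialization, one-bit matrix completion

**MSC Classification:** 90C26, 65F55, 60B20

## 1 Introduction

Let $f:\mathbb R^{n\times n}\to\mathbb R$ be bounded below and have an $L$-Lipschitz gradient. We consider the factorization model

$$\min_{U,V\in\mathbb R^{n\times r}}\ f(UV^\top)+\lambda\sum_{i=1}^r\big[\theta(\|U_i\|)+\theta(\|V_i\|)\big]+\frac\mu2\big(\|U\|_F^2+\|V\|_F^2\big),\tag{1}$$

where $\lambda,\mu>0$, $\theta(0)=0$, and $\theta(t)=t^p$ for $t>0$, with $p\in[0,1)$. The integer $r$ overestimates the true rank $r^*$, and the column penalty is expected to remove the excess.

Tao, Qian and Pan [1] solve (1) by a majorized PAM method that rebalances the factors by an SVD after each block update. They start it from random orthonormal factors, and they show that the rank of the iterates is eventually constant. We ask *what this constant is*. In their Table 2, where $r^*=10$ and $r=100$, the parameter is specified to three digits and the reported ranks still range from 11 to 19. Our results identify a mechanism that produces such behavior.

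### 1.1 Related work

The subspace correction originates in softImpute-ALS [3] and was adapted to the column $\ell_{2,0}$-norm in [2]. The latter paper also gives conditions under which stationary points with small objective value have the true rank. Column-sparse models and the convergence of algorithms for them are studied further in [4–6]. To our knowledge, the distribution of the rank selected by such an algorithm has not been determined.

The connection between alternating minimization and subspace iteration is analyzed in [7, 8], and unpenalized subspace gradient steps are studied in [9]. Two works are closest to ours in spirit. Romanov [10] shows that sketching makes the randomized SVD more sensitive to noise. Rajaraman et al. [11] use a binomial count of initially aligned columns to show that unregularized gradient flow keeps many columns active. Neither concerns an iteration that thresholds at every step.

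The main difficulty here is to exclude a deletion at an arbitrarily late iteration. Trajectory analyses for matrix completion, such as [12, 13], keep the iterates incoherent by means of leave-one-out sequences. In our setting the surplus columns fit the noise, are comparable in size to the signal, and have no spectral gap to hold them in place. We therefore use a variational argument.

### 1.2 Main contribution

Our results hold as $n\to\infty$ with $r$ fixed.

1. The number of columns kept by the first half-step is asymptotically binomial (Theorem 1).
2. For a class of losses described by Assumption 1, no column is ever deleted afterwards (Theorem 2).
3. Least-squares and logistic one-bit matrix completion belong to this class at every fixed sampling rate (Theorem 3).

For these problems, the rank $\widehat r(\lambda)$ returned from the random start therefore satisfies

$$\widehat r(\lambda)\approx{\rm Bin}\big(r,\pi(\lambda)\big),\qquad \pi(\lambda):=\mathbb P\Big\{\mathcal N(0,1)>\frac{\sqrt{2n}}{2-p}\Big(\frac\lambda{\lambda_c}-1\Big)\Big\},\tag{2}$$

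in total variation and uniformly in $\lambda$. The explicit number $\lambda_c$ depends on the data only through $\|\nabla f(0)\|_F$. In one-bit completion it depends only on the *number* of observations, so the limit law is the same for informative labels and for coin flips.

If $r=100$ and $r^*=10$, the best $\lambda$, chosen with knowledge of the data and the true matrix, yields the true rank with limiting probability about $0.13$. A spectral start removes this defect (Corollary 1). Appendix A shows that, for fully observed data and $p>0$, the phenomenon also occurs for much stronger signals.

### 1.3 Notation

We write $\mathbb O^{n\times k}$ for the matrices with orthonormal columns, $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\circ$ for the entrywise product. The $i$th column of $Z$ is $Z_i$, and $Z_{I\cdot}$, $Z_{\cdot J}$, $Z_{IJ}$ are submatrices. The $i$th largest singular value and eigenvalue are $\sigma_i(Z)$ and ${\rm eig}_i(Z)$. The projectors onto the column and row spaces are $\Pi_{\rm c}(Z)$ and $\Pi_{\rm r}(Z)$, and $\breve Z:=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. The quarter-circle law $\nu$ has density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$; its second and fourth moments are $1$ and $2$. Constants $C$ may change from line to line. They do not depend on $n$, on the iteration index, or on the small parameters $d$ and $\alpha$.

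## 2 Preliminaries

### 2.1 The majorized PAM method with subspace correction

We write [1, Algorithm 1] in half-steps. Choose $P^0,Q^0\in\mathbb O^{n\times r}$ and put $X^0=P^0(Q^0)^\top$. For even $j$, take a compact SVD $X^j=\sum_i\sigma_iP_iQ_i^\top$, using the given factors when $j=0$. With $Z^j:=X^j-L^{-1}\nabla f(X^j)$, compute

$$U_i\in\arg\min_u\Big\{\frac L2\|\sqrt{\sigma_i}\,u-Z^jQ_i\|^2+\frac\mu2\|u\|^2+\frac{\gamma_j}2\|u-\sqrt{\sigma_i}P_i\|^2+\lambda\theta(\|u\|)\Big\}$$

and set $X^{j+1}=\sum_i\sqrt{\sigma_i}\,U_iQ_i^\top$. For odd $j$, apply the same step to the transposed problem. Zero columns remain zero and are omitted. In the notation of [1], $X^{2k}=\overline X^k$ and $X^{2k+1}=\widehat X^{k+1}$.

The proximal parameters satisfy $0<\gamma_j\le\overline\gamma$, and $r,p,L,\mu,\gamma_0,\overline\gamma$ do not depend on $n$. A *run* is any sequence produced by some choice of minimizers and SVDs. The descent theorem in [1, Section 4] states that

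$$\Psi(X):=f(X)+\mu\|X\|_*+2\lambda\sum_i\theta\big(\sqrt{\sigma_i(X)}\big)\quad\text{is nonincreasing along every run.}\tag{3}$$

Put $G:=-\nabla f(0)$. In the *random start* of [1, Section 5.2], $P^0$ and $Q^0$ are independent and uniformly distributed. In a *spectral start*, $Q^0$ consists of $r$ leading right singular vectors of $G$, and $P^0$ is arbitrary.

The following lemma records the standard $\ell_p$ thresholding rule. Let $c_p:=\frac{2-p}{2-2p}(2-2p)^{1/(2-p)}$.

**Lemma 1.** *For even $j$, define*

$$L_i':=L+\frac{\mu+\gamma_j}{\sigma_i},\qquad y_i:=\frac{LZ^jQ_i+\gamma_jP_i}{L_i'},\qquad\tau_i:=c_p\Big(\frac{\lambda\sigma_i^{-p/2}}{L_i'}\Big)^{1/(2-p)}.$$

*Column $i$ is deleted if $\|y_i\|<\tau_i$ and kept if $\|y_i\|>\tau_i$. If it is kept, then $X^{j+1}Q_i=t_iy_i$ with $1-p\le t_i\le1$ and $(1-t_i)\|y_i\|\le p\tau_i$.*

*Proof.* In the variable $x=\sqrt{\sigma_i}u$, the subproblem is to minimize $\frac12\|x-y_i\|^2+w\theta(\|x\|)$, where $w=\lambda\sigma_i^{-p/2}/L_i'$. Its minimizers lie on the segment $[0,y_i]$. A point of this segment with norm $z>0$ is at least as good as $0$ if and only if $\|y_i\|\ge z/2+wz^{p-1}$. The right side has minimum $\tau_i$, attained at $z_*=(2w(1-p))^{1/(2-p)}$. A nonzero minimizer also satisfies $\|y_i\|=z+pwz^{p-1}$. Hence $z\ge z_*$ and $\|y_i\|-z\le pwz_*^{p-1}\le p\tau_i\le p\|y_i\|$. ∎

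### 2.2 A class of loss functions

Consider a sequence of losses indexed by $n$. Given a constant $\kappa\in(0,L]$ and a scale $\zeta$ equal to a positive constant times $\sqrt n$, define

$$A:=\frac G{\kappa\zeta},\qquad E(Y):=\frac{\nabla f(\zeta Y)-\nabla f(0)}{\kappa\zeta}-Y.$$

The map $E$ measures the deviation of $f$ from an isotropic quadratic. It vanishes at $0$ and is $(1+L/\kappa)$-Lipschitz in the Frobenius norm.

**Definition 1.** A pair $P,Q\in\mathbb O^{n\times k}$ is *$d$-leading* if $\|P^\top AQ\|_F^2\ge\sum_{i\le k}\sigma_i(A)^2-d$.

**Assumption 1.** The following conditions hold for some $\kappa$, $\zeta$, $r^*\ge0$ and $\beta\in(0,1]$.

**(a)** The empirical distribution of the singular values of $A$ converges to $\nu$. For each fixed $i$, $\sigma_i(A)\to\rho_i<\infty$, where $\rho_i>2$ for $i\le r^*$ and $\rho_i=2$ for $i>r^*$.

**(b)** If $Y$ is a sum of boundedly many matrices $ab^\top$ with $\|a\|,\|b\|=O(1)$ and $\|a\|_\infty,\|b\|_\infty=O(n^{-1/3})$, then $\sup_{0<t\le1}\|E(tY)\|/t\to0$.

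**(c)** For each $k$ there is a constant $C$ with the following property. For every sufficiently small $d>0$ and all $n\ge n_0(k,d)$, every $d$-leading pair with $k$ columns and every $Y=PKQ^\top$ with $\|K\|\le\rho_1+1$ satisfy

$$\|E(Y)Q\|_F+\|P^\top E(Y)\|_F\le Cd^{1/2+\beta},\qquad\|P^\top E(Y)Q\|_F\le Cd^{1+\beta}.$$

Conditions (b) and (c) are immediate if $\|E(Y)\|\le o(1)\|Y\|_F$ on matrices of bounded rank, which is a restricted isometry property. Matrix completion lacks that property, and we verify the assumption for it in Section 5. Until then the losses are deterministic, and probabilities refer to the start.

## 3 The first half-step

At $j=0$ all $\sigma_i$ equal $1$. Put $L_0:=L+\mu+\gamma_0$ and

$$\lambda_i:=L_0\Big(\frac{\|y_i\|}{c_p}\Big)^{2-p},\qquad\lambda_c:=L_0\Big(\frac{\|G\|_F}{c_pL_0\sqrt n}\Big)^{2-p}.\tag{4}$$

By Lemma 1, column $i$ is kept if $\lambda<\lambda_i$ and deleted if $\lambda>\lambda_i$. Let $N(\lambda)$ be the number of columns kept. For any start,

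$$L_0y_i=GQ_i^0+(L+\gamma_0)P_i^0-\big[\nabla f(X^0)-\nabla f(0)\big]Q_i^0=GQ_i^0+O(1).\tag{5}$$

**Theorem 1.** *Use the random start, and let $B:=G^\top G/\|G\|_F^2-I/n$. Suppose either that Assumption 1 holds, or that $\|G\|_F\asymp n$ and $\|G\|/n^{3/4}\to\infty$. Then, for a standard Gaussian vector $g$,*

$$\sup_{\lambda>0}\,d_{\rm TV}\Big(N(\lambda),\ {\rm Bin}\big(r,\ \mathbb P\{1+g^\top Bg>(\lambda/\lambda_c)^{2/(2-p)}\}\big)\Big)\to0.$$

*Under Assumption 1, the success probability may be replaced by $\pi(\lambda)$ from (2).*

*Proof.* In both cases $\|G\|_F\asymp n$, so $\|GQ_i^0\|=O_{\mathbb P}(\sqrt n)$.

In the second case, (5) gives $\|L_0y_i\|^2=\|GQ_i^0\|^2+O_{\mathbb P}(\sqrt n)$. Moreover $\sqrt n\|B\|_F\to\infty$, because $\|B\|_F\ge\|G\|^2/\|G\|_F^2-1/n$.

In the first case, apply Assumption 1(b) with $Y=X^0$ and $t=1/\zeta$. This gives $L_0y_i=GQ_i^0+(L+\gamma_0-\kappa)P_i^0+o_{\mathbb P}(1)$. Independence gives $\langle P_i^0,GQ_i^0\rangle=O_{\mathbb P}(1)$, so $\|L_0y_i\|^2=\|GQ_i^0\|^2+o_{\mathbb P}(\sqrt n)$. The moments of $\nu$ give $\sqrt n\|B\|_F\to1$.

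Thus, in both cases,

$$(\lambda_i/\lambda_c)^{2/(2-p)}=1+n(Q_i^0)^\top BQ_i^0+o_{\mathbb P}(\|B\|_F).$$

Write $Q^0=\Xi(\Xi^\top\Xi)^{-1/2}$, where $\Xi$ has independent standard Gaussian columns $g_i$. Since ${\rm tr}\,B=0$, the entries of $\Xi^\top B\Xi/\|B\|_F$ have mean zero and variance at most $2$. Also $\Xi^\top\Xi/n\to I$. Hence

$$(\lambda_i/\lambda_c)^{2/(2-p)}=1+g_i^\top Bg_i+o_{\mathbb P}(\|B\|_F).$$

By the Carbery–Wright inequality [14], a quadratic polynomial in Gaussian variables with variance $2$ lies in any interval of length $\epsilon$ with probability $O(\sqrt\epsilon)$. The error term therefore affects the fate of column $i$ with probability $o(1)$, uniformly in $\lambda$. This proves the first assertion. Under Assumption 1 we have $\|B\|=O(1/n)$, so $\sqrt{n/2}\,g^\top Bg$ is asymptotically standard normal by Lyapunov's theorem. The delta method gives the second assertion. ∎

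## 4 Rank analysis of the method

Assumption 1 is in force throughout this section. Put $\eta:=\kappa/L$ and $Y^j:=X^j/\zeta$. We compare the method with the maps

$$\mathcal T_jY:=\begin{cases}Y+\eta(A-Y)\Pi_{\rm r}(Y),&j\text{ even},\\ Y+\eta\,\Pi_{\rm c}(Y)(A-Y),&j\text{ odd}.\end{cases}$$

Statements made for even $j$ have transposed versions for odd $j$, which we use without comment.

### 4.1 A Lyapunov function

The descent property (3) alone cannot exclude a deletion, since the gain from finding a signal direction can pay for the loss of a column. We therefore cap the singular values of the residual.

Fix an integer $1\le s\le r$ and a level $c\in(2,\rho_1+1]$. Take $n$ so large that $A$ has at most $r^*$ singular values above $c$. By the Eckart–Young theorem,

$$\mathcal M(R):=\min_B\big\{\|R-B\|_F^2+c^2\,{\rm rank}\,B\big\}=\sum_i\min\{\sigma_i(R)^2,c^2\}.$$

Define

$$D(Y):=\mathcal M(A-Y)-\mathcal M(A)+sc^2,\qquad H(Y):=\sum_i\big(\sigma_i(A-Y)^2-c^2\big)_+,\qquad F:=D+H.$$

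Then $F(Y)$ equals $\|A-Y\|_F^2$ plus a constant.

**Lemma 2.** *Let ${\rm rank}\,Y\le s$, and let $\Pi$ be an orthogonal projector of rank $s$.*

*(i) $D(Y)\ge0$. If $D(Y)\le d<1$, then $\sigma_s(Y)\ge c-2\sqrt d$, and $Y=PKQ^\top$ for a $d$-leading pair with at most $2s+r^*$ columns.*

*(ii) $D(Y+\eta(A-Y)\Pi)\le D(Y)$.*

*(iii) $\sqrt D$ is $1$-Lipschitz in the Frobenius norm on the space $\{Y:Y=Y\Pi\}$.*

*Proof.* (i) Let $B$ be the part of the SVD of $A-Y$ with singular values above $c$. It attains $\mathcal M(A-Y)$ and has rank at most $s+r^*$. With $k:=s+{\rm rank}\,B$,

$$D(Y)=\|A-Y-B\|_F^2+c^2k-\mathcal M(A)\ge c^2\big(k-{\rm rank}(Y+B)\big)\ge0.$$

If $D(Y)\le d<1$, then ${\rm rank}(Y+B)=k$. The column and row spaces of $Y+B$ then contain those of $Y$. Let $P,Q$ be orthonormal bases of them, and put $K_0=P^\top AQ$ and $K_1=P^\top(Y+B)Q$. We have

$$D(Y)=\|A\|_F^2-\|K_0\|_F^2+\|K_0-K_1\|_F^2+c^2k-\mathcal M(A).$$

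Now use $\sigma_i(K_0)\le\sigma_i(A)$ and $\mathcal M(A)\le\|A\|_F^2-\sum_{i\le l}\sigma_i(A)^2+c^2l$. The choice $l=k$ shows that $(P,Q)$ is $d$-leading and that $\|K_0-K_1\|_F^2\le d$. The choice $l=k-1$ gives $\sigma_k(K_0)^2\ge c^2-d$. By Weyl's inequality, $\sigma_s(Y)\ge\sigma_k(Y+B)=\sigma_k(K_1)\ge c-2\sqrt d$.

(ii) The new residual is $(A-Y)(I-\eta\Pi)$, so none of its singular values has increased.

(iii) Fix $Y$ in the space and take $B,k$ as above. On that space, $\varphi(Y'):=\|A-Y'-B\|_F^2+c^2k-\mathcal M(A)$ satisfies $\varphi\ge D\ge0$ and $\varphi(Y)=D(Y)$. Thus $\varphi$ is the squared distance to a point plus a nonnegative constant, and $\sqrt\varphi$ is $1$-Lipschitz. Consequently $\sqrt{D(Y')}\le\sqrt{D(Y)}+\|Y'-Y\|_F$. ∎

The next lemma describes $D$ and $H$ at nearly stationary points. Put

$$\chi(Y)^2:=\|\Pi_{\rm c}(Y)(A-Y)\|_F^2+\|(A-Y)\Pi_{\rm r}(Y)\|_F^2.$$

Let $\mathcal V$ be the set of sums of $r^*$ numbers taken, with repetition, from $\{(\rho_i^2-c^2)_+:i\le r^*+1\}$. Its cardinality is bounded independently of $c$.

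**Lemma 3.** *Uniformly over $Y$ of rank $s$:*

*(i) $D(Y)\le s(c^2-\sigma_s(Y)^2)_++C\chi(Y)$;*

*(ii) ${\rm dist}(H(Y),\mathcal V)\le C\chi(Y)^2+o(1)$.*

*Proof.* Let $R=A-Y$ and $R'=(I-\Pi_{\rm c}(Y))R(I-\Pi_{\rm r}(Y))$. The matrix $R'$ is a compression of both $R$ and $A$. Moreover, ${\rm rank}(R-R')\le2s$ and $\|R\|_F^2-\|R'\|_F^2=\|R-R'\|_F^2\le\chi(Y)^2$.

(i) By Mirsky's inequality, $\mathcal M$ is $2c$-Lipschitz in the nuclear norm. Since $\mathcal M(Y+R')=\mathcal M(Y)+\mathcal M(R')$, we get $\mathcal M(A)\ge\mathcal M(Y)+\mathcal M(R)-C\chi(Y)$, which implies (i).

(ii) Since $\sigma_i(R')\le\sigma_i(R)$ for all $i$, the number $H(Y)$ is within $\chi(Y)^2$ of $\sum_i(\sigma_i(R')^2-c^2)_+$. This sum has at most $r^*$ nonzero terms. We locate each of them by the Kato–Temple argument.

Let $(\sigma,a,b)$ be a singular triple of $R'$ with $\sigma>c$, and put $z=(a;b)/\sqrt2$. Then $Ab-\sigma a=\Pi_{\rm c}(Y)Rb$ and $A^\top a-\sigma b=\Pi_{\rm r}(Y)R^\top a$. Hence $z^\top\breve Az=\sigma$ and $\|(\breve A-\sigma I)z\|\le\chi(Y)$.

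We have $2<\sigma\le\rho_1+o(1)$. If $\sigma$ lies between consecutive distinct values $\rho<\rho'$ of the $\rho_i$, then $(\breve A-\rho I)(\breve A-\rho'I)\succeq-o(1)I$ by Assumption 1(a). Testing with $z$ gives $(\sigma-\rho)(\rho'-\sigma)\le\chi(Y)^2+o(1)$. In all cases $\sigma$ is within $C\chi(Y)^2+o(1)$ of some $\rho_i$, and (ii) follows. ∎

### 4.2 The initial phase

Call a sequence of starts *generic* if, for all fixed $k\ge0$ and $i,l\le r$,

$$(Q_i^0)^\top(A^\top A)^kQ_l^0\to\delta_{il}\int x^{2k}\,d\nu_i\tag{6}$$

with $\nu_i=\nu$, and the vectors $P_i^0$, $(A^\top A)^kQ_i^0$, $A(A^\top A)^kQ_i^0$ have entries $O(n^{-1/3})$. Spectral starts satisfy (6) with $\nu_i$ the point mass at $\rho_i$.

Up to and including Proposition 1, we fix a sequence of parameters $\lambda$ and of runs from generic or spectral starts. We assume that the set $\mathcal S$ of columns kept in the first half-step is nonempty and independent of $n$, and that the factors $t_i$ of that step converge to limits $\overline t_i$. Put

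$$s:=|\mathcal S|,\quad\eta_0:=\frac\kappa{L_0},\quad m:=\min_{i\in\mathcal S}\|x\|_{L^2(\nu_i)},\quad\overline\rho:=\min_{i\in\mathcal S}\max{\rm supp}\,\nu_i,\quad\overline\tau:=\sqrt{\eta\eta_0}\,m.$$

Then $\overline\tau<\eta m\le\overline\rho$ and $2\le\overline\rho\le\rho_1$. Since the columns in $\mathcal S$ were kept, (5) and (6) give

$$c_p(\lambda/L_0)^{1/(2-p)}\le\zeta\big(\eta_0m+o(1)\big).\tag{7}$$

In particular $\lambda=O(\zeta^{2-p})$.

**Lemma 4.** *Fix $a>0$. Let $j\ge1$ be even and put $\epsilon_j:=\|E(Y^j)\Pi_{\rm r}(Y^j)\|_F$. If*

$$a\le\sigma_s(Y^j)\le\|Y^j\|\le\rho_1+1\quad\text{and}\quad\sigma_s(\mathcal T_jY^j)\ge\overline\tau+\epsilon_j+a,$$

*then $\|Y^{j+1}-\mathcal T_jY^j\|_F\le\epsilon_j+o(1)$, uniformly in $j$. The transposed statement holds for odd $j$.*

*Proof.* We have $Z^j/\zeta=Y^j+\eta(A-Y^j-E(Y^j))$ and $L_i'=L+O(1/\zeta)$. Thus

$$y_i/\zeta=\big(\mathcal T_jY^j-\eta E(Y^j)\big)Q_i+O(1/\zeta),$$

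and $\|y_i\|/\zeta\ge\overline\tau+a-o(1)$. By (7), $\tau_i/\zeta\le\overline\tau+o(1)$ if $p=0$, and $\tau_i/\zeta=O(\zeta^{-p/(4-2p)})$ if $p>0$. So every column is kept for large $n$. In both cases $p\tau_i=o(\zeta)$, and Lemma 1 gives the bound. ∎

**Lemma 5.** *For every $\epsilon>0$ there is an index $j_0$ such that, for all large $n$, ${\rm rank}\,Y^j=s$ for $1\le j\le j_0$ and*

$$\overline\rho-\epsilon\le\sigma_s(Y^{j_0})\le\|Y^{j_0}\|\le\rho_1+1,\qquad\chi(Y^{j_0})\le\epsilon.$$

*Proof.* **Step 1: a recursion for polynomials.** Fix $i\in\mathcal S$ and work in $L^2(\nu_i)$. Let $u_1=\overline t_i\eta_0x$ and $v_1=1$. For even $j$ set

$$u_{j+1}=(1-\eta)u_j+\eta\,xv_j/\|v_j\|^2,\qquad v_{j+1}=v_j,$$

and for odd $j$ exchange $u$ and $v$. Then $u_j$ is an odd polynomial, $v_j$ is an even polynomial, and both have nonnegative coefficients. Let $\widehat u_j,\widehat v_j$ be their normalizations, and put

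$$z_j=\|u_j\|\|v_j\|,\qquad b_j=z_j\big(\langle\widehat u_j,x\widehat v_j\rangle-z_j\big).$$

An even step replaces $z_j\widehat u_j$ by $z_j\widehat u_j+\eta w_j$, where $w_j=x\widehat v_j-z_j\widehat u_j$. Odd steps are symmetric. Therefore

$$z_{j+1}^2=z_j^2+2\eta b_j+\eta^2\|w_j\|^2,\qquad b_{j+1}=(1-\eta)\big(b_j+\eta\|w_j\|^2\big).$$

Since $\overline t_i\eta_0\le1$, we have $b_1\ge0$, and hence $b_j\ge0$ for all $j$. So $z_j$ increases to a limit $z_\infty\le\max{\rm supp}\,\nu_i$, and $w_j\to0$. Also

$$z_j\ge z_2\ge(1-\eta)z_1+\eta\langle\widehat u_1,x\widehat v_1\rangle\ge\eta m>\overline\tau\qquad(j\ge2).\tag{8}$$

After step $j$, the residual on the side just updated is $(1-\eta)w_j$. Thus both $x\widehat v_j-z_j\widehat u_j$ and $x\widehat u_j-z_j\widehat v_j$ tend to zero, and so does $(x^2-z_\infty^2)\widehat v_j$. But $\widehat v_j^{\,2}$ is nondecreasing on $[0,\infty)$, so $\int_{x>x_0}\widehat v_j^{\,2}\,d\nu_i\ge\nu_i(x>x_0)$ for every $x_0$. This forces $z_\infty=\max{\rm supp}\,\nu_i$.

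**Step 2: comparison with the run.** For $v(x)=\widetilde v(x^2)$ and $u(x)=x\widetilde u(x^2)$, write $v[A]=\widetilde v(A^\top A)$ and $u[A]=A\widetilde u(A^\top A)$. Restoring the index $i$, set

$$\widetilde Y^j:=\sum_{i\in\mathcal S}\big(u_{i,j}[A]Q_i^0\big)\big(v_{i,j}[A]Q_i^0\big)^\top.$$

By (6), the inner products of these vectors converge to zero for distinct $i$, and to the inner products in $L^2(\nu_i)$ for equal $i$. Hence, for fixed $j$, the nonzero singular values of $\widetilde Y^j$ converge to the $z_{i,j}$, and $\|\mathcal T_j\widetilde Y^j-\widetilde Y^{j+1}\|_F\to0$. Likewise, $\chi(\widetilde Y^j)^2$ converges to the sum of the squared norms of the residuals in Step 1.

Moreover, $E(\widetilde Y^j)\Pi_{\rm r}(\widetilde Y^j)\to0$ and $\Pi_{\rm c}(\widetilde Y^j)E(\widetilde Y^j)\to0$. For generic starts this follows from Assumption 1(b). For spectral starts it follows from Assumption 1(c), since the leading singular vectors of $A$ form a $d$-leading pair for every $d$.

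By (5), $\|Y^1-\widetilde Y^1\|_F\to0$. The map $E$ is Lipschitz, and so are $\Pi_{\rm c}$ and $\Pi_{\rm r}$ on matrices of rank $s$ with $\sigma_s$ bounded below. Induction using (8) and Lemma 4 now gives $\|Y^j-\widetilde Y^j\|_F\to0$ for every fixed $j$. The conclusion follows by taking $j_0$ large. ∎

### 4.3 Persistence of the rank

The errors in Lemma 4 are small, but they recur at infinitely many steps. The next proof shows that they do not accumulate in $D$.

**Proposition 1.** *For all large $n$, ${\rm rank}\,Y^j=s$ for every $j\ge1$, and $\inf_{j\ge1}\sigma_s(Y^j)>0$.*

*Proof.* Fix a small $d>0$ and take $c^2=\overline\rho^{\,2}+d/(4s)$. By Lemmas 3(i) and 5, there is an index $j_0$ such that $D(Y^{j_0})\le d/2$ and $\|Y^{j_0}\|\le\rho_1+1$ for large $n$. Write $D_j,H_j,F_j$ for the values at $Y^j$. Suppose that

$$D_j\le d\quad\text{and}\quad\|Y^j\|\le\rho_1+1\qquad(j_0\le j\le\ell).\tag{9}$$

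We prove (9) for $j=\ell+1$, provided $d$ is small and $n\ge n(d)$, both independently of $\ell$. Lemmas 2(i) and 5 then give the proposition.

**Step 1: a single half-step.** Let $j_0\le j\le\ell$. By Lemma 2(i)–(ii), both $\sigma_s(Y^j)$ and $\sigma_s(\mathcal T_jY^j)$ are at least $\overline\rho-2\sqrt d$. By Lemma 2(i) and Assumption 1(c), $\epsilon_j\le Cd^{1/2+\beta}$. Lemma 4 applies with $a=(\overline\rho-\overline\tau)/2$ and gives

$$\|Y^{j+1}-\mathcal T_jY^j\|_F\le\delta:=Cd^{1/2+\beta}.$$

In particular, $\|Y^{j+1}\|\le(1-\eta)(\rho_1+1)+\eta\|A\|+\delta\le\rho_1+1$.

Take $j$ even and put $\Pi=\Pi_{\rm r}(Y^j)$. Both $Y^{j+1}$ and $\mathcal T_jY^j$ lie in $\{Y:Y=Y\Pi\}$. Lemma 2(ii)–(iii) gives $\sqrt{D_{j+1}}\le\sqrt{D_j}+\delta$, so

$$D_{j+1}\le D_j+Cd^{1+\beta}\le2d.\tag{10}$$

Hence $Y^{j+1}$ has rank $s$ and the same row space as $Y^j$.

Put $g_j:=\|A\Pi-Y^j\|_F$, with the transposed definition for odd $j$. Then $\|A\Pi-Y^{j+1}\|_F\le(1-\eta)g_j+\delta$. On the above space, $F(Y)$ is $\|A\Pi-Y\|_F^2$ plus a constant. By convexity of the square,

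$$F_{j+1}\le F_j-\eta g_j^2+\delta^2/\eta.\tag{11}$$

For $j_0<j\le\ell$ let $a_j:=g_{j-1}^2+g_j^2$. We have $\chi(Y^j)^2\le g_j^2+(g_{j-1}+\delta)^2$, so Lemma 3(ii) yields

$${\rm dist}(H_j,\mathcal V)\le C(a_j+d^{1+\beta}).\tag{12}$$

**Step 2: $F_j$ is close to a monotone sequence.** Integrating $\nabla f$ along a ray gives

$$\frac2{\kappa\zeta^2}\big[f(\zeta Y)-f(0)\big]=\|A-Y\|_F^2-\|A\|_F^2+2\int_0^1\langle E(tY),Y\rangle\,dt.$$

For $Y=Y^j$ with $j_0\le j\le\ell+1$, the integral is $O(d^{1+\beta})$ by (10), Lemma 2(i) and Assumption 1(c). In $\Psi(X^j)$, the nuclear norm term is $O(\zeta)$. The penalty equals the constant $2\lambda s$ if $p=0$, and is $O(\zeta^{2-p/2})$ if $p>0$. By (3), there is a nonincreasing sequence $\overline F_j$ with

$$|F_j-\overline F_j|\le Cd^{1+\beta}\qquad(j_0\le j\le\ell+1).\tag{13}$$

The $\overline F_j$ lie in a bounded interval, because $0\le D_j\le2d$ and $H_j$ has at most $r^*+s$ nonzero terms, each bounded.

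**Step 3: few indices are active.** Call $j\in(j_0,\ell]$ *active* if $a_j>d^{1+\beta/2}$, and *quiet* otherwise. Let $h(x):=d+{\rm dist}(x,\mathcal V)$. For active $j$, (9) and (11)–(13) give

$$\overline F_{j-1}-\overline F_{j+1}\ge\eta a_j/2,\qquad h(\overline F_j)\le C(d+a_j)\le Cd^{-\beta/2}a_j.$$

The interval $[\overline F_{j+1},\overline F_{j-1}]$ has a subinterval of length $\eta a_j/2$ containing $\overline F_j$. Since $h$ is $1$-Lipschitz, the integral of $1/h$ over this subinterval is at least $d^{\beta/2}/C$. The intervals cover almost every point at most twice, and the integral of $1/h$ over a bounded interval is at most $C\log(1/d)$. So there are at most $Cd^{-\beta/2}\log(1/d)$ active indices.

**Step 4: summation.** By (12), each quiet $j$ can be labeled by some $v\in\mathcal V$ with $|H_j-v|\le Cd^{1+\beta/2}$. If $i<j$ are quiet and have the same label, then (13) gives

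$$D_j-D_i=(F_j-F_i)-(H_j-H_i)\le Cd^{1+\beta/2},\tag{14}$$

however far apart $i$ and $j$ are.

Walk from $j_0$ to $\ell+1$ as follows. At a quiet index, jump to the last quiet index with the same label and then advance by one. At any other index, advance by one. Each label is used at most once, so there are at most $|\mathcal V|$ jumps. By Step 3 there are at most $Cd^{-\beta/2}\log(1/d)$ unit advances. Applying (14) to the jumps and (10) to the advances, we obtain

$$D_{\ell+1}\le d/2+Cd^{1+\beta/2}\log(1/d)\le d$$

for small $d$. This completes the induction. ∎

We can now prove the main result.

**Theorem 2.** *Let Assumption 1 hold. With probability tending to one, the random start has the following property: for every $\lambda>0$ and every run, all iterates $X^j$ with $j\ge1$, and all their cluster points, have rank $N(\lambda)$. For all large $n$, every spectral start has the same property.*

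*Proof.* For the random start, (6) holds in probability by concentration on the sphere. For fixed $k$, the entries of the vectors listed after (6) are $O(\sqrt{\log n/n})$ with probability tending to one. A diagonal argument gives sets $\mathcal G_n$ of starts, of probability tending to one, such that every sequence chosen from them is generic.

Suppose that the property fails for infinitely many $n$, at starts that belong to $\mathcal G_n$ or are spectral. Choose an offending parameter and run for each such $n$. At least one column is kept, since otherwise $X^j=0$ for all $j\ge1$. Along a subsequence, the starts are of one type, $\mathcal S$ is constant, and the $t_i$ converge. This contradicts Proposition 1. ∎

**Corollary 1.** *Let Assumption 1 hold, and let $\widehat r(\lambda)$ be the eventual rank of the run.*

*(i) For the random start, $\sup_{\lambda>0}d_{\rm TV}\big(\widehat r(\lambda),{\rm Bin}(r,\pi(\lambda))\big)\to0$. If $0<r^*<r$, then*

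$$\sup_{\lambda>0}\mathbb P\{\widehat r(\lambda)=r^*\}\to\binom r{r^*}\Big(\frac{r^*}r\Big)^{r^*}\Big(1-\frac{r^*}r\Big)^{r-r^*}.$$

*(ii) Let $0<r^*\le r$, and let $\lambda/\lambda_c$ stay in a compact subset of $(2^{2-p},\rho_{r^*}^{2-p})$. Then a spectral start gives $\widehat r(\lambda)=r^*$ for all large $n$, whereas the random start gives $\widehat r(\lambda)=0$ with probability tending to one.*

*Proof.* Part (i) combines Theorems 1 and 2; the binomial probability of $r^*$ is largest at $\pi(\lambda)=r^*/r$. For a spectral start, (4) and (5) give $\lambda_i/\lambda_c\to\rho_i^{2-p}$. Part (ii) now follows from Theorem 2 and part (i). ∎

## 5 Application to matrix completion

### 5.1 Noisy and one-bit matrix completion

Let the entries of $\omega$ be i.i.d. Bernoulli variables with a fixed mean $q\in(0,1]$. The true matrix is $M^*=\zeta S$. Here $S$ is deterministic, its nonzero singular values $\vartheta_1\ge\dots\ge\vartheta_{r^*}>1$ are fixed, and the corresponding singular vectors have entries $O(n^{-1/2})$. The value $1$ is the spectral detection threshold, and $r^*=0$ is allowed. The noise $\xi$ has i.i.d. entries with a fixed law and is independent of $\omega$.

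**(I) Least squares.** The noise is bounded and centered with variance $\varsigma^2>0$, and

$$f(X)=\tfrac12\sum_{i,j}\omega_{ij}(X_{ij}-M^*_{ij}-\xi_{ij})^2,\qquad L\ge1,\quad\kappa=q,\quad\zeta=\varsigma\sqrt{n/q}.$$

**(II) One-bit observations.** The noise is standard logistic, $b_{ij}={\rm sign}(M^*_{ij}+\xi_{ij})$, and

$$f(X)=\sum_{i,j}\omega_{ij}\log\big(1+e^{-b_{ij}X_{ij}}\big),\qquad L\ge\tfrac14,\quad\kappa=q/4,\quad\zeta=2\sqrt{n/q}.$$

In case (II), $\nabla f(X)=\frac12\omega\circ(\tanh(X/2)-b)$ with $\tanh$ applied entrywise. Thus $\|G\|_F^2=\frac14\sum_{i,j}\omega_{ij}$, and $\lambda_c$ does not depend on the labels.

Put $W=\omega\circ\xi/(\varsigma\sqrt{qn})$ in case (I) and $W=\omega\circ{\rm sign}(\xi)/\sqrt{qn}$ in case (II). Its entries are i.i.d., centered, of variance $1/n$, and bounded by $C/\sqrt n$. Besides the quarter-circle law and $\|W\|\to2$, we use three known facts about such matrices.

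**(F1)** For $i\le r^*$, $\sigma_i(S+W)\to\vartheta_i+1/\vartheta_i$ in probability [15, Theorem 2.2]. The case of equal $\vartheta_i$ follows by perturbing $S$.

**(F2)** Uniformly over deterministic symmetric $B$ and $Z\succ0$, the median of ${\rm eig}_1(B+\breve W)$ is at most ${\rm eig}_1(B+Z^{-1}+\mathbb E[\breve WZ\breve W])+o(1)$. This combines the sharp matrix concentration inequality of [16, Section 2.3.2] with Lehner's formula [17], in the form [18, (1.6)].

**(F3)** A convex function of $W$ that is $1$-Lipschitz in the Frobenius norm exceeds its median by $x$ with probability at most $4e^{-nx^2/C}$ [19].

### 5.2 Verification of Assumption 1

**Lemma 6.** *In probability, $\|A-S-W\|\to0$. Assumptions 1(a) and 1(b) hold on events of probability tending to one, with $\rho_i=\vartheta_i+1/\vartheta_i$ for $i\le r^*$.*

*Proof.* The entries of $A-W$ are independent, bounded by $O(n^{-1/2})$, and have variance $O(n^{-3/2})$ and mean $S_{ij}+O(n^{-2})$. In case (I) this follows from $A-W=q^{-1}\omega\circ S$. In case (II) it follows from $\mathbb P\{b_{ij}\ne{\rm sign}(\xi_{ij})\}=O(n^{-1/2})$ and $\mathbb Eb_{ij}=\tanh(M^*_{ij}/2)$. The matrix Bernstein inequality [20] gives the first assertion. Condition (a) follows from (F1) and interlacing.

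In both models, $E$ acts entrywise and

$$E(Y)=q^{-1}(\omega-q)\circ Y+\Gamma(Y),\qquad|\Gamma(Y)_{ij}|\le C|Y_{ij}|\min\{1,\sqrt n\,|Y_{ij}|\}.\tag{15}$$

With probability tending to one, $\|\omega-q\|\le C\sqrt n$. Since $\|(\omega-q)\circ ab^\top\|\le\|a\|_\infty\|b\|_\infty\|\omega-q\|$, the matrices in condition (b) satisfy $\|E(tY)\|\le Ctn^{-1/6}$. ∎

The next lemma shows that leading pairs put little mass on small sets of rows. We detect this mass by perturbing the matrix, a device also used in [18].

**Lemma 7.** *For each $k$ there is a constant $C$ such that, for each fixed $\alpha\in(0,1]$, the following holds with probability tending to one. For every $d\ge0$, every $d$-leading pair with $k$ columns, and every $I$ with $|I|\le\alpha n$,*

$$\|P_{I\cdot}\|_F^2+\|Q_{I\cdot}\|_F^2\le4d+C\alpha^{1/3}.$$

*Proof.* Fix $I$ and $i\le k$. Let $\Delta$ be the projector in $\mathbb R^{2n}$ onto the coordinates $I\cup(n+I)$. Obtain $S'$ from $\breve S$ by setting to zero the eigenvalues $\vartheta_l$ with $l<i$. Put $t_0=\vartheta_i$ if $i\le r^*$, and $t_0=1$ otherwise, so that $\rho_i=t_0+1/t_0$.

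The bound on the singular vectors of $S$ gives $\|S'\Delta\|\le C\sqrt\alpha$. Hence $B:=S'+\Delta/2$ satisfies ${\rm eig}_1(B)\le t_0+C_1\sqrt\alpha$ for a constant $C_1$. Take $t=t_0+(C_1+1)\sqrt\alpha$ and $Z=(t-B)^{-1}$. Then $\|Z\|\le\alpha^{-1/2}$, and $Z-(t-\Delta/2)^{-1}$ has rank at most $2r^*$. So both diagonal blocks of $Z$ have trace at most $n(1/t+2\alpha+o(1))$. A direct computation gives, in spectral norm,

$$\mathbb E[\breve WZ\breve W]=n^{-1}{\rm Diag}\big(({\rm tr}\,Z_{22})I_n,\ ({\rm tr}\,Z_{11})I_n\big)+O(\|Z\|/n).$$

By (F2), the median of ${\rm eig}_1(B+\breve W)$ is at most $t+1/t+2\alpha+o(1)\le\rho_i+C\sqrt\alpha$.

There are at most $(e/\alpha)^{\alpha n}\le\exp(C\alpha^{2/3}n)$ sets $I$. Apply (F3) with $x$ a large multiple of $\alpha^{1/3}$, followed by Weyl's inequality and Lemma 6. With probability tending to one,

$${\rm eig}_i(\breve A+\Delta/2)\le\sigma_i(A)+C\alpha^{1/3}\quad\text{for all such }I\text{ and all }i\le k.\tag{16}$$

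Given a $d$-leading pair, rotate its columns so that $P^\top AQ$ is diagonal, nonnegative and ordered. Its diagonal entries are at most the $\sigma_i(A)$, and $\sigma_k(A)\ge1$. Thus ${\rm tr}(P^\top AQ)\ge\sum_{i\le k}\sigma_i(A)-d$. Ky Fan's principle for the orthonormal frame $(P;Q)/\sqrt2$ and (16) give

$${\rm tr}(P^\top AQ)+\tfrac14\big(\|P_{I\cdot}\|_F^2+\|Q_{I\cdot}\|_F^2\big)\le\sum_{i\le k}\sigma_i(A)+C\alpha^{1/3}.$$

The assertion follows. ∎

Taking $\alpha=d^3$ shows that, for fixed $d>0$,

$$\|P_{I\cdot}\|_F+\|Q_{I\cdot}\|_F\le C\sqrt d\qquad\text{whenever }|I|\le d^3n.\tag{17}$$

**Lemma 8.** *For each $k$ there is a constant $C$ such that, for each sufficiently small fixed $d>0$, with probability tending to one every $d$-leading pair with $k$ columns satisfies*

$$\max_i\|Q^\top{\rm Diag}(\omega_{i\cdot}-q)Q\|+\max_j\|P^\top{\rm Diag}(\omega_{\cdot j}-q)P\|\le Cd^{1/30}.$$

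*Proof.* By symmetry it suffices to bound the first term. Let $A^{(i)}$ be $A$ with row $i$ set to zero. Let $\mathbb L_i$ be the span of its first $l:=\lceil d^{1/4}n\rceil$ right singular vectors. This subspace is independent of $\omega_{i\cdot}$.

By (17), $\|P^\top(A-A^{(i)})Q\|_F\le C\sqrt d$. Therefore

$$\|A^{(i)}Q\|_F^2\ge\sum_{j\le k}\sigma_j(A^{(i)})^2-C\sqrt d.$$

Interlacing and Lemma 6 give $\sigma_k(A^{(i)})\ge2-o(1)$. They also give $\sigma_{l+1}(A^{(i)})\le2-d^{1/4}$, since the density of $\nu$ is less than $1$. The squares of these two singular values differ by at least $d^{1/4}$. Expanding $Q$ in right singular vectors, we see that its component orthogonal to $\mathbb L_i$ has squared Frobenius norm at most $Cd^{1/4}$. Hence every unit vector in ${\rm col}(Q)$ is within $Cd^{1/8}$ of the unit ball of $\mathbb L_i$.

Put $t=d^{1/20}$ and

$$\varphi_i(v):=\sum_j(\omega_{ij}-q)\min\{v_j^2,\ 1/(t^2n)\}.$$

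This function is $2$-Lipschitz on the unit ball. For fixed $v$ in that ball, Hoeffding's inequality gives $\mathbb P\{|\varphi_i(v)|>t\}\le2\exp(-2d^{1/5}n)$. The unit ball of $\mathbb L_i$ has a $t$-net of size at most $(3/t)^l\le\exp(d^{1/5}n)$. By independence and a union bound, with probability tending to one, $|\varphi_i|\le3t$ on this ball for every $i$. Thus $|\varphi_i(v)|\le Ct$ for every unit $v\in{\rm col}(Q)$.

The truncation in $\varphi_i(v)$ affects at most $t^2n$ coordinates. By Lemma 7, their squares sum to at most $4d+Ct^{2/3}\le Cd^{1/30}$. This proves the lemma. ∎

**Theorem 3.** *In both models (I) and (II), there are events of probability tending to one such that every sequence of data chosen from them satisfies Assumption 1, with $\beta=1/30$ and $\rho_i=\vartheta_i+1/\vartheta_i$ for $i\le r^*$. Hence Theorem 2 and Corollary 1 apply to these data.*

*Proof.* It remains to prove condition (c). By monotonicity in $d$ and a diagonal argument, it suffices to treat a fixed $k$ and a fixed small dyadic $d$. Let $(P,Q)$ and $Y=PKQ^\top$ be as in (c), and abbreviate $E=E(Y)$, $\Gamma=\Gamma(Y)$. Put

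$$I=\{i:\|P_{i\cdot}\|>n^{-1/3}\},\qquad J=\{j:\|Q_{j\cdot}\|>n^{-1/3}\}.$$

These sets have at most $kn^{2/3}$ elements, so (17) applies to them. From (15), $|Y_{ij}|\le C\|P_{i\cdot}\|\|Q_{j\cdot}\|$, and the proof of condition (b), we obtain

$$\|E_{\cdot J}\|_F\le C\sqrt d,\qquad\|E_{IJ}\|_F\le Cd,\qquad\|E_{I^cJ^c}\|=o(1).\tag{18}$$

We claim that

$$\|E_{I\cdot}Q\|_F+\|P^\top E_{\cdot J}\|_F\le Cd^{1/2+\beta}.\tag{19}$$

Row $i$ of $((\omega-q)\circ Y)Q$ equals $P_{i\cdot}KQ^\top{\rm Diag}(\omega_{i\cdot}-q)Q$. By Lemma 8 and (17), the linear part of (15) contributes at most $Cd^{1/2+\beta}$ to the first term.

For the nonlinear part, let $J'=\{j:\|Q_{j\cdot}\|>d^{-1/4}n^{-1/2}\}$. Then $|J'|\le k\sqrt d\,n$, so Lemma 7 gives $\|Q_{J'\cdot}\|_F\le Cd^{1/12}$. For $i\in I$ and $j\notin J'$, (17) gives $\sqrt n|Y_{ij}|\le Cd^{1/4}$. Therefore $\|\Gamma_{I\cdot}\|_F\le C\sqrt d\,(d^{1/4}+d^{1/12})$. The second term in (19) is symmetric, and the claim follows.

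By (17)–(19),

$$\|EQ\|_F\le\|E_{I\cdot}Q\|_F+\|E_{\cdot J}\|_F\|Q_{J\cdot}\|_F+o(1)\le Cd^{1/2+\beta},$$

and similarly for $P^\top E$. Finally,

$$P^\top EQ=P_{I\cdot}^\top E_{I\cdot}Q+P^\top E_{\cdot J}Q_{J\cdot}-P_{I\cdot}^\top E_{IJ}Q_{J\cdot}+P_{I^c\cdot}^\top E_{I^cJ^c}Q_{J^c\cdot}$$

has Frobenius norm at most $Cd^{1+\beta}+Cd^2+o(1)$. This proves condition (c). ∎

### 5.3 Comparison with the reported experiments

Table 2 of [1] uses Laplacian noise and a stronger signal, so it is not covered by Theorem 3. It nevertheless offers a test of formula (4), which has no fitted parameter.

In those experiments $p=1/2$, $L_0\approx0.51$, and $G$ has entries $\pm1/2$ at the observed positions. The parameter $\lambda$ equals $c_\lambda$ times the largest column norm of the observed sign matrix. We read the sample rate as $q$, and estimate the largest column count by its normal approximation. Evaluating (4) then gives the row labeled "$\lambda=\lambda_c$" below.

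| $n$ | 1000 | 1000 | 1000 | 3000 | 3000 | 3000 | 5000 | 5000 | 5000 |
|---|---|---|---|---|---|---|---|---|---|
| $q$ | 0.30 | 0.35 | 0.40 | 0.30 | 0.35 | 0.40 | 0.30 | 0.35 | 0.40 |
| $c_\lambda$ for $\lambda=\lambda_c$ | 1.04 | 1.09 | 1.14 | 1.41 | 1.47 | 1.53 | 1.61 | 1.68 | 1.75 |
| $c_\lambda$ used in [1] | 1.10 | 1.18 | 1.22 | 1.49 | 1.57 | 1.65 | 1.69 | 1.77 | 1.87 |
| rank reported in [1] | 15 | 11 | 15 | 14 | 14 | 15 | 17 | 19 | 16 |

All nine parameters lie between 4% and 9% above $\lambda_c$. This is what one expects if tuning selects the upper tail of the 100 random numbers $\lambda_i$. The comparison is an approximate calculation from published values, and no proof depends on it.

## 6 Conclusion

For the completion models of Section 5, the randomly started method selects its rank in the first half-step and never revises it. The selected rank is asymptotically binomial, and no choice of $\lambda$ that is independent of the start estimates a rank $0<r^*<r$ consistently. A spectral start restores consistency without changing the iteration.

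Our persistence theorem assumes a bounded ratio between the singular values of the signal and the norm of the noise. Appendix A removes this restriction for full observations and $p>0$. We do not establish persistence for unbounded ratios when entries are missing or when $p=0$.

## Appendix A. Strong signals

**Proposition A.1.** *Let $0<p<1$, $f(X)=\frac12\|X-G\|_F^2$ and $L=1$. Suppose that $\|G\|_F=O(n)$ and $\sigma_{\lceil n/2\rceil}(G)\ge a\sqrt n$ for a constant $a>0$. Then the conclusion of Theorem 2 holds for the random start.*

*Proof.* Put $b=a\sqrt n/4$. If $\Pi$ projects onto the first $\lceil n/2\rceil$ right singular vectors of $G$, then $(Q^0)^\top\Pi Q^0\to I/2$ in probability. Together with Markov's inequality, this gives $\sigma_r(GQ^0)\ge2b$ and $\|GQ^0\|\le\sqrt n\log n$ with probability tending to one. Work on this event, and suppose that $s\ge1$ columns are kept. Then $\lambda^{1/(2-p)}=O(\sqrt n\log n)$.

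Let $P^j,Q^j$ be the singular vectors of $X^j$, restricted to the kept columns when $j=0$. Put $K^j=(P^j)^\top GQ^j$. For even $j$, a step that keeps all $s$ columns reads

$$X^{j+1}Q^j=(GQ^j+\gamma_jP^j)\,{\rm Diag}(t_i/L_i').$$

If $\sigma_s(GQ^j)\ge b$ and all $\sigma_i\ge1$, it follows that $\sigma_s(X^{j+1})\ge b/C$. Since $p>0$, the thresholds of the next step are then $o(\sqrt n)$. No column is deleted in that step if $\sigma_s(K^{j+1})\ge b$. It therefore suffices to prove by induction that $\sigma_s(K^j)\ge b$ for all $j\ge1$.

Write $GQ^j=\widetilde PR$ with $\widetilde P\in\mathbb O^{n\times s}$, and put $\alpha_j=\|(I-\widetilde P\widetilde P^\top)P^j\|_F^2\le s$. The displayed formula implies

$$\|(I-\widetilde P\widetilde P^\top)P^{j+1}\|_F^2\le\epsilon\alpha_j,\qquad\epsilon:=\overline\gamma^{\,2}/(b-\overline\gamma)^2=O(1/n).$$

We have $K^j=(P^j)^\top\widetilde PR$, and $K^{j+1}=(P^{j+1})^\top\widetilde PR$ up to an orthogonal factor on the right. Apply $1-x\le e^{-x}$, and $1-x\ge e^{-2x}$ for $0\le x\le1/2$, to the squared sines of the principal angles. This gives

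$$(\det K^{j+1})^2\ge e^{(1-2\epsilon)\alpha_j}(\det K^j)^2,\qquad\sigma_s(K^{j+1})\ge e^{-\epsilon\alpha_j}\sigma_s(R)\ge e^{-\epsilon\alpha_j}\sigma_s(K^j).$$

For $j=0$ we obtain $\sigma_s(K^1)\ge(2-o(1))b$. Since $|\det K^j|\le\|G\|^s$, the first inequality bounds every partial sum of the $\alpha_j$ by $C\log n$. The second then gives $\sigma_s(K^{j+1})\ge e^{-C\epsilon\log n}\sigma_s(K^1)\ge b$, which closes the induction. ∎

The proposition applies when $G$ is a matrix of fixed rank with entries of order one, plus i.i.d. Gaussian noise of any fixed positive variance. Then $\|G\|\asymp n$, so Theorem 1 applies as well. The final rank is again asymptotically binomial, although the signal exceeds the detection threshold by a factor of order $\sqrt n$.
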